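\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
{\theorembodyfont{\upshape}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}
}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\hd}{\widehat{\partial}}
\newcommand{\hN}{\widehat{N}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Gr}{Gr}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\bigskip}

\begin{document}

\begin{center}
\textbf{DIRECTIONAL LIMITING NORMAL CONES: CALCULUS AND\\ PARETO OPTIMALITY BEYOND ASPLUND SPACES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
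\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} We attach a limiting normal cone and a limiting subdifferential of Fr\'echet type to a closed set $L$ of unit directions in a Banach space, and we determine when they have a calculus. The sum rule for Lipschitz functions holds if and only if $\cone L$ is convex and its bounded separable subsets are first countable in the weak topology. The same condition characterizes a multiplier rule, free of constraint qualifications, for directional Pareto minima of Lipschitz-like closed-graph maps into an Asplund space ordered by a sequentially normally compact cone. When $L$ is the whole sphere, the condition says that the space is Asplund. It also holds for the positive cone of $\ell^{1}$ and for the nondecreasing functions in $\mathcal{C}[0,1]$, whereas it fails for the positive cone of $L^{1}[0,1]$. For the sequential version of the construction in separable spaces, we obtain a second characterization, by a strictly stronger condition.}

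\bigskip

\noindent{\small\textbf{Keywords:} directional Pareto minimality $\cdot$ limiting normal cones $\cdot$ sum rule $\cdot$ Asplund spaces $\cdot$ weak topology}

\bigskip

\noindent{\small\textbf{Mathematics Subject Classification (2020):} 49J52 $\cdot$ 46B22 $\cdot$ 90C29 $\cdot$ 90C46}

\section{Introduction and notation}

Two questions are at the origin of this work. The first one comes from Chelmu\c{s}, Durea and Florea \cite{CDF}, who introduced Pareto minimality with respect to a set $L$ of directions. Their dual optimality conditions use the ordinary limiting normal cone, which depends on the data in all directions. They require an Asplund space and a qualification condition linking the constraint set with $\cone L$. In their conclusions, the authors ask for a limiting normal cone adapted to $L$ and for the optimality conditions it would give.

The second question is where such a theory can work. When all directions are allowed, the answer is classical: the calculus of limiting Fr\'echet normals is valid in Asplund spaces and only there (see \cite{Fab,MS,FM,Mor}). This excludes spaces such as $\ell^{1}$, $L^{1}$ and $\mathcal{C}[0,1]$, in which one-sided variations are very natural. Since a directional minimum involves only $\cone L$, one expects a condition on this cone instead of one on the space.

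We answer both questions. We restrict the increments in the definition of Fr\'echet normals to $\cone L$ and pass to the limit. Theorem \ref{main} shows that the resulting objects satisfy the sum rule for Lipschitz functions if and only if
\begin{center}
\emph{$\cone L$ is convex and its bounded separable subsets\\ are first countable in the weak topology.}
\end{center}
The same condition is equivalent to a multiplier rule for directional Pareto minima. In this rule the objective is Lipschitz-like, the output space is Asplund and the ordering cone is sequentially normally compact, as in \cite{CDF}, but no qualification condition is needed.

One might have expected the answer to be that $L$ is an Asplund set. The correct class is larger: it contains the positive cone of $\ell^{1}$, the nondecreasing functions in $\mathcal{C}[0,1]$ and the positive trace class operators. Moreover, the usual proof of the exact sum rule, through a fuzzy rule with small error in norm, is not available, because that fuzzy rule is false along the positive cone of $\ell^{1}$.

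Limiting normals with base points approaching from a given direction were introduced in \cite{GM,Gfr}. Their calculus was developed in \cite{LWY,BGO} and recently, in Asplund spaces, in \cite{MY1,MY2}. See also \cite{MWY} for constructions relative to a set and \cite{CD} for further work on directional efficiency. Outside Asplund spaces, the closest result we know is the calculus in Asplund generated spaces from \cite{FLM}, where the uniformity in the definition of a subgradient is required over an Asplund set. Ioffe's approximate subdifferential \cite{Iof} has a calculus in every Banach space, but it does not require uniformity over the unit directions. Our definitions are natural variants of these earlier ones; the contribution lies in the characterizations. The proofs use one-sided versions of the classical constructions of smooth and of rough norms (see \cite{DGZ}), together with the separable reduction method of Fabian and Zhivkov \cite{FZ}.

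The second section contains the definitions and the examples. In the third one we state the main theorem and prove its two halves in separate subsections. The fourth section treats the version of the construction which uses only sequences, and a short section of conclusions closes the paper.

\bigskip

In what follows $X$ and $Y$ are real Banach spaces, and products carry the sum norm. We write $B(x,r)$ for an open ball, $D_{X}$ for the closed unit ball, $S_{X}$ for the unit sphere and $d_{A}$ for the distance function to a set $A$. The set $L\subset S_{X}$ is nonempty and closed, so that
\[
C:=\cone L=\{t\ell\mid t\geq0,\ \ell\in L\}
\]
is closed. Its negative polar is $C^{-}$. For $x^{\ast}\in X^{\ast}$ and a finite set $E\subset X$ (always nonempty) we put
\[
|x^{\ast}|_{+}:=\sup\{x^{\ast}(h)\mid h\in C\cap D_{X}\},\qquad|x^{\ast}|_{E}:=\max_{e\in E}|x^{\ast}(e)|.
\]
Notice that $|\cdot|_{+}$ is not symmetric. A space is Asplund if its separable subspaces have separable duals; its dual ball is then weak$^{\ast}$ sequentially compact.

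Let $K\subset Y$ be a closed convex cone with positive dual cone $K^{+}$. It is sequentially normally compact (SNC) at $0$ if weak$^{\ast}$ null sequences in $K^{+}$ are norm null. This is the case if $\operatorname{int}K\neq\emptyset$ or $\dim Y<\infty$. A map $F:X\rightrightarrows Y$ is Lipschitz-like around $(\ox,\oy)\in\Gr F$ if there are $\mu>0$ and neighborhoods $U$ of $\ox$ and $V$ of $\oy$ with
\[
F(x')\cap V\subset F(x'')+\mu\|x'-x''\|D_{Y}\quad\text{for all }x',x''\in U.
\]
Following \cite{CDF}, $(\ox,\oy)\in\Gr F\cap(A\times Y)$ is a local directional Pareto minimum point for $F$ on $A$ with respect to $L$ if, for some neighborhood $U$ of $\ox$,
\[
\big(F(U\cap A\cap(\ox+C))-\oy\big)\cap-K\subset K.
\]
For real-valued functions we take $K=[0,\infty)$ and speak of local directional minima.

Ekeland's principle is used in the following form. If $\Phi$ is lower semicontinuous on a complete metric space and $\Phi(u_{0})\leq\inf\Phi+\delta^{2}$, then some $u$ with $d(u,u_{0})\leq\delta$ minimizes $\Phi+\delta d(\cdot,u)$.

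\section{The concepts under study}

The directional tangent cone of \cite{CDF} at a point $x\in A$ is the Bouligand cone to $A\cap(x+C)$. We start from the Fr\'echet normals to the same set. Below, $A\subset X$ and $f$ is Lipschitz around the point in question.

\begin{df}
Let $\e>0$. We write $p\in\hN_{\e}^{C}(A,x)$, where $x\in A$ and $p\in X^{\ast}$, if for some $r>0$
\[
p(h)\leq\e\|h\|\quad\text{for all }h\in C\cap rD_{X}\text{ with }x+h\in A.
\]
We write $p\in\hd_{\e}^{C}f(x)$ if for some $r>0$, called a radius for $p$,
\[
p(h)\leq f(x+h)-f(x)+\e\|h\|\quad\text{for all }h\in C\cap rD_{X}.
\]
\end{df}

Only the values of $p$ on $C$ matter here, and only upper bounds are imposed on them. Accordingly, we take limits pointwise on $C$, along nets which are bounded from above on $L$.

\begin{df}\label{dflim}
A functional $x^{\ast}\in X^{\ast}$ belongs to the directional limiting subdifferential $\partial^{C}f(\ox)$ if, for every $\e>0$ and every finite $E\subset C$, there are
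\[
x\in(\ox+C)\cap B(\ox,\e)\ \text{ and }\ p\in\hd_{\e}^{C}f(x)\ \text{ with }\ |p-x^{\ast}|_{E}\leq\e.
\]
It belongs to the directional limiting normal cone $N^{C}(A,\ox)$ if there is $R>0$ such that, for all such $\e$ and $E$, there are
\[
x\in A\cap(\ox+C)\cap B(\ox,\e)\ \text{ and }\ p\in\hN_{\e}^{C}(A,x)
\]
with $|p-x^{\ast}|_{E}\leq\e$ and $|p|_{+}\leq R$. The directional coderivative of $F:X\rightrightarrows Y$ is
\[
D_{C}^{\ast}F(\ox,\oy)(y^{\ast}):=\{x^{\ast}\mid(x^{\ast},-y^{\ast})\in N^{C\times Y}(\Gr F,(\ox,\oy))\}.
\]
\end{df}

If $C=X$ and $X$ is separable, these are the Mordukhovich constructions, because bounded subsets of $X^{\ast}$ are weak$^{\ast}$ metrizable (for the coderivative, take $Y$ separable too).

\begin{rmk}\label{basic}
The following facts come directly from the definitions.

(a) Both $\partial^{C}f(\ox)$ and $N^{C}(A,\ox)$ are stable under addition of elements of $C^{-}$. The second set is a cone, and $\partial^{C}(\kappa f)=\kappa\partial^{C}f$ for $\kappa>0$. At a local directional minimum, $0\in\partial^{C}f(\ox)$.

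(b) If $f$ is convex and Lipschitz, then $x^{\ast}(h)\leq f(\ox+h)-f(\ox)$ for $x^{\ast}\in\partial^{C}f(\ox)$ and $h\in C$. If $c\in C$ and $A+[0,\infty)c\subset A$, then $x^{\ast}(c)\leq0$ for $x^{\ast}\in N^{C}(A,\ox)$.

(c) If $F:X\rightarrow\R^{k}$ is $\mu$-Lipschitz, then $D_{C}^{\ast}F(\ox)(y^{\ast})\subset\partial^{C}(y^{\ast}\circ F)(\ox)$. Indeed, an $\e$-normal $(p,-v^{\ast})$ to the graph at $(x,F(x))$ gives $p\in\hd_{\e'}^{C}(y^{\ast}\circ F)(x)$ with $\e'=(1+\mu)\e+\mu\|v^{\ast}-y^{\ast}\|$.

(d) If $C$ is convex, then $x+C\subset\ox+C$ for $x\in\ox+C$. Hence our objects depend only on the data in $\ox+C$. For the same reason, if $x_{n}\rightarrow\ox$ in $\ox+C$ and $x_{n}^{\ast}\in\partial^{C}f(x_{n})$ converge weak$^{\ast}$ to $x^{\ast}$, then $x^{\ast}\in\partial^{C}f(\ox)$.
\end{rmk}

\begin{rmk}
Let $C$ be convex and $X^{\ast}$ separable, and let $\partial$ be the Mordukhovich subdifferential. Then
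\[
\partial^{C}f(\ox)\subset\partial f(\ox)+C^{-}.
\]
Indeed, if $p\in\hd_{\e}^{C}f(x)$, then $x$ locally minimizes $f-p+\e\|\cdot-x\|$ on $x+C$. The classical sum rule gives $p\in\partial f(x)+\e D_{X^{\ast}}+C^{-}$, and we pass to the limit.
\end{rmk}

The scalar rule of \cite[Proposition 3.21]{CDF} is $0\in\partial f(\ox)+N(A,\ox)+C^{-}$. Ours will be $0\in\partial^{C}f(\ox)+N^{C}(A,\ox)$. They already differ in finite dimensions.

\begin{examp}
Take $A=X=\R$, $L=\{1\}$ and $f(x)=\min\{0,-x\}$. The origin is not a directional minimum. It satisfies the first rule, since $\partial f(0)=\{-1,0\}$, but not the second, since $\partial^{C}f(0)=(-\infty,-1]$.

Next take $A=\{x\in\R^{2}\mid x_{2}\geq x_{1}^{2}\}$, $L=\{(1,0)\}$ and $f(x)=-x_{1}$. The origin is a directional minimum on $A$. The first rule fails, for lack of its qualification condition, while the second holds because $N^{C}(A,0)=\R^{2}$.
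\end{examp}

We now name the property which governs the calculus.

\begin{df}
The cone $C$ has property (FC) if every bounded separable subset of $C$ is first countable in its relative weak topology.
\end{df}

\begin{examp}
Recall that $L$ is an Asplund set if, for every countable $L_{0}\subset L$, the space $X^{\ast}$ is separable for uniform convergence on $L_{0}$. In this case the weak topology of a bounded separable subset of $C$ is generated by countably many functionals, so (FC) holds. This covers every $L$ in an Asplund space.

Conversely, if $C$ has (FC) and $\operatorname{int}C\neq\emptyset$, then the unit ball of each closed separable subspace $X_{0}$ is weakly first countable. Hence $X_{0}^{\ast}$ is separable (apply Lemma \ref{major} below to the cone $X_{0}$), and $X$ is Asplund.
\end{examp}

\begin{examp}\label{exgood}
On the positive cone of $\ell^{1}$ the weak and norm topologies coincide, because convergence of the coordinates and of their sum implies norm convergence there. They also coincide on the cone of nondecreasing functions in $\mathcal{C}[0,1]$, where pointwise convergence implies uniform convergence. So both cones have (FC). In neither case is $L$ an Asplund set: the sign sequences, respectively the Dirac measures, are uniformly separated on $L$.
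\end{examp}

\begin{examp}
The positive cone of $L^{1}[0,1]$ fails (FC). Otherwise there would be $g_{1},g_{2},\ldots\in L^{\infty}$ such that probability densities $u_{k}$ converge weakly to $1$ as soon as $\int g_{n}u_{k}\rightarrow\int g_{n}$ for every $n$. Partition $[0,1]$ into finitely many sets $I$ on which $g_{1},\ldots,g_{k}$ oscillate by at most $1/k$. Define $u_{k}$ by spreading the mass $|I|$ over a subset of $I$ of measure $2^{-k-1}|I|$. The above convergences hold, but all the $u_{k}$ vanish on a common set of measure at least $1/2$.
\end{examp}

The last example shows that (FC) does not give a fuzzy sum rule in norm.

\begin{examp}\label{nofuzzy}
Let $C$ be the positive cone of $\ell^{1}$ and $\sigma(x)=\sum_{n}|x_{2n}-x_{2n-1}|$. Every point minimizes $\sigma+(-\sigma)$. Take $p\in\hd_{\e}^{C}\sigma(x)$ and $p'\in\hd_{\e}^{C}(-\sigma)(y)$, at arbitrary points. Then $p(e_{2n-1}+e_{2n})\leq2\e$. Since $\sigma(y+re_{j})-\sigma(y)\rightarrow r$ as $j\rightarrow\infty$, we also have $\limsup_{j}p'(e_{j})\leq-1+\e$. Therefore $\|p+p'\|\geq1-2\e$.
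\end{examp}

\section{Calculus and optimality conditions for directional minima}

Here is our main result.

\begin{thm}\label{main}
Let $X$ be a Banach space, $L\subset S_{X}$ a nonempty closed set and $C=\cone L$. The following assertions are equivalent.

(i) The cone $C$ is convex and has property (FC).

(ii) For every $\ox\in X$ and all functions $f,g$ Lipschitz around $\ox$,
\[
\partial^{C}(f+g)(\ox)\subset\partial^{C}f(\ox)+\partial^{C}g(\ox).
\]

(iii) For all such $\ox,f,g$, if $\ox$ is a local directional minimum for $f+g$ with respect to $L$, then $0\in\partial^{C}f(\ox)+\partial^{C}g(\ox)$.

(iv) Let $Y$ be any Asplund space and $K\subset Y$ any closed convex cone which is (SNC) at $0$, with $K\setminus-K\neq\emptyset$. Let $A\subset X$ be closed, and let $F:X\rightrightarrows Y$ have closed graph and be Lipschitz-like around $(\ox,\oy)$. If $(\ox,\oy)$ is a local directional Pareto minimum point for $F$ on $A$ with respect to $L$, then there is $y^{\ast}\in K^{+}\setminus\{0\}$ such that
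\[
0\in D_{C}^{\ast}F(\ox,\oy)(y^{\ast})+N^{C}(A,\ox).
\]
\end{thm}

Assertion (iv) is the counterpart of \cite[Theorem 3.20]{CDF}, without the alliedness of $A$ and $\ox+C$ and without the Asplund property of $X$. By Remark \ref{basic}(c), it contains the scalar rule $0\in\partial^{C}f(\ox)+N^{C}(A,\ox)$.

\subsection{Sufficiency of the geometric condition}

We first translate first countability into a dual approximation property. Given a finite $E\subset C$, call a set $Q\subset X^{\ast}$ \emph{$E$-majorizing} if for all $x^{\ast}\in D_{X^{\ast}}$ and $\delta>0$ there is $q\in Q$ with
\begin{equation}\label{maj}
|x^{\ast}-q|_{+}\leq\delta\quad\text{and}\quad|x^{\ast}-q|_{E}\leq\delta.
\end{equation}
Thus $q$ is almost above $x^{\ast}$ on all of $L$, but it has to be close to $x^{\ast}$ only on $E$.

\begin{lm}\label{major}
If $C$ is convex and $\Omega:=C\cap D_{X}$ is weakly first countable, then every finite $E\subset C$ admits a countable $E$-majorizing set.
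\end{lm}

\begin{pf}
Choose $\gamma>0$ with $\gamma\sum_{e\in E}\|e\|\leq1/2$ and put $c:=\gamma\sum_{e\in E}e$. The points $0$, $2c$ and $c\pm\gamma e$, for $e\in E$, belong to $\Omega$. Take countably many functionals which generate the weak neighborhoods of $c$ in $\Omega$, and let $Q$ be their rational span.

Fix $x^{\ast}\in D_{X^{\ast}}$ and $\delta>0$. Among these functionals there are $s_{1},\ldots,s_{k}$, and there is $\rho>0$, such that $x^{\ast}(u-c)\leq\delta$ whenever $u\in\Omega$ and $\max_{j}|s_{j}(u-c)|<\rho$. With $\Sigma:=(2/\rho)\conv\{\pm s_{1},\ldots,\pm s_{k}\}$, it follows that
\[
\sup_{u\in\Omega}\min_{s\in\Sigma}\,(x^{\ast}-s)(u-c)\leq\delta.
\]
Since $\Omega$ is convex and $\Sigma$ is compact and convex, the minimax theorem gives $s\in\Sigma$ such that $v^{\ast}:=x^{\ast}-s$ satisfies $v^{\ast}(u-c)\leq\delta$ for all $u\in\Omega$. Taking $u=2c$ we get $v^{\ast}(c)\leq\delta$, whence $|v^{\ast}|_{+}\leq2\delta$. Taking $u=c\pm\gamma e$ we get $|v^{\ast}|_{E}\leq\delta/\gamma$. As $s$ lies in the norm closure of $Q$ and $\delta$ is arbitrary, the conclusion follows.
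\end{pf}

Next we approximate the norm by a function $\psi$ which need not be Fr\'echet differentiable, but whose increments along $\pm C$ are controlled by the elements of $Q$.

\begin{lm}\label{kernel}
Let $Q\subset X^{\ast}$ be countable and $\eta>0$. There is a $1$-Lipschitz function $\psi$, with $\|z\|-\eta\leq\psi(z)\leq\|z\|$ on $X$, having the following property. For every $z\in X$ there is $z^{\ast}\in D_{X^{\ast}}$ such that, for each $q\in Q$, each $\delta>0$ and either sign,
\begin{equation}\label{ker}
\psi(z\pm h)-\psi(z)\leq q(h)+\big(|{\pm}z^{\ast}-q|_{+}+\delta\big)\|h\|
\end{equation}
for all sufficiently small $h\in C$.
\end{lm}

\begin{pf}
Let $(\theta_{n})$ enumerate the functions $x^{\ast}\mapsto|{\pm}x^{\ast}-q|_{+}$, $q\in Q$. On $D_{X^{\ast}}$ they are nonnegative, bounded, convex and weak$^{\ast}$ lower semicontinuous. Choose $\mu_{n}>0$ such that $\theta:=\sum_{n}\mu_{n}\theta_{n}^{2}\leq\eta$ on $D_{X^{\ast}}$, and define
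\[
\psi(z):=\max_{x^{\ast}\in D_{X^{\ast}}}\big(x^{\ast}(z)-\theta(x^{\ast})\big).
\]
The maximum is attained by weak$^{\ast}$ compactness, and only (\ref{ker}) needs a proof.

Fix a maximizer $z^{\ast}$ for $z$, and let $x^{\ast}$ be a maximizer for $z\pm h$. Then $x^{\ast}(z)-\theta(x^{\ast})\geq\psi(z)-2\|h\|$. Testing the definition of $\psi(z)$ with $(x^{\ast}+z^{\ast})/2$, we obtain
\[
\|h\|\geq\frac{\theta(x^{\ast})+\theta(z^{\ast})}{2}-\theta\Big(\frac{x^{\ast}+z^{\ast}}{2}\Big)\geq\frac{1}{4}\sum_{n}\mu_{n}\big(\theta_{n}(x^{\ast})-\theta_{n}(z^{\ast})\big)^{2}.
\]
Hence, for fixed $q$, we have $|{\pm}x^{\ast}-q|_{+}\leq|{\pm}z^{\ast}-q|_{+}+\delta$ once $h$ is small. Finally, for $h\in C$,
\[
\psi(z\pm h)-\psi(z)\leq\pm x^{\ast}(h)\leq q(h)+|{\pm}x^{\ast}-q|_{+}\|h\|,
\]
and (\ref{ker}) follows.
\end{pf}

Property (FC) concerns only separable sets, so we need a separable reduction.

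\begin{lm}\label{sep}
Let $f,g$ be Lipschitz on $X$ and $\e>0$. Every finite subset of $X$ lies in a closed separable subspace $X_{0}$ such that, for $\varphi\in\{f,g\}$ and $x\in X_{0}$, each element of $\hd_{\e}^{C\cap X_{0}}(\varphi|_{X_{0}})(x)$ extends to an element of $\hd_{\e}^{C}\varphi(x)$.
\end{lm}

\begin{pf}
For $\varphi\in\{f,g\}$, positive integers $k,n$ and $x,z\in X$, let $S_{k,n}^{\varphi}(x,z)$ be the infimum of
\begin{equation}\label{expr}
\sum_{i}\alpha_{i}\big(\varphi(x+h_{i})-\varphi(x)+\e\|h_{i}\|\big)+k\Big\|z-\sum_{i}\alpha_{i}h_{i}\Big\|
\end{equation}
over finite families with $h_{i}\in C\cap k^{-1}D_{X}$, $\alpha_{i}\geq0$ and $\sum_{i}\alpha_{i}\leq n$. For fixed $k$ and $n$, the expressions (\ref{expr}) are bounded below and equi-Lipschitz in $(x,z)$.

Starting from the given finite set, construct increasing separable subspaces $X_{j}$ with increasing countable dense subsets $\Delta_{j}$, $j\geq1$. At each step add countably many vectors, so that for $x,z\in\Delta_{j}$ none of these infima changes when the $h_{i}$ are restricted to $X_{j+1}$. Let $X_{0}$ be the closure of $\bigcup_{j}X_{j}$. By the equi-Lipschitz property, for all $x,z\in X_{0}$ the infima can be computed with $h_{i}\in X_{0}$.

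Let $p_{0}\in\hd_{\e}^{C\cap X_{0}}(\varphi|_{X_{0}})(x)$. Choose $k\geq\|p_{0}\|$ such that $1/k$ is a radius for $p_{0}$. If $z$ and the $h_{i}$ are in $X_{0}$, then (\ref{expr}) is at least $p_{0}(z)$. So $S:=\inf_{n}S_{k,n}^{\varphi}(x,\cdot)$ dominates $p_{0}$ on $X_{0}$. The function $S$ is positively homogeneous and subadditive, $S\leq k\|\cdot\|$ and $S(0)\geq0$; hence it is finite. The Hahn--Banach theorem gives an extension $p\leq S$ of $p_{0}$. It is continuous, and $p(h)\leq\varphi(x+h)-\varphi(x)+\e\|h\|$ for $h\in C\cap k^{-1}D_{X}$.
\end{pf}

We can now prove the approximate rule which replaces the one refuted in Example \ref{nofuzzy}.

\begin{pr}\label{fuzzy}
Suppose that $C$ is convex and has (FC). Let $f$ be $\lambda$-Lipschitz ($\lambda>0$) and $g$ Lipschitz around $\ox$, and let $\ox$ be a local directional minimum for $f+g$. Then for every $\e>0$ and every finite $E\subset C$ there are $x,y\in(\ox+C)\cap B(\ox,\e)$, $v^{\ast}\in\lambda D_{X^{\ast}}$ and
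\[
p\in\hd_{\e}^{C}f(x),\quad p'\in\hd_{\e}^{C}g(y)\quad\text{with}\quad|p-v^{\ast}|_{E}\leq\e,\quad|p'+v^{\ast}|_{E}\leq\e.
\]
\end{pr}

\begin{pf}
Extending $f$ and $g$ from a ball around $\ox$ and decreasing $\e$, we may assume that they are Lipschitz on $X$ with the same constants. By Lemma \ref{sep}, applied to $E\cup\{\ox\}$, we may also assume that $X$ is separable; the functional $v^{\ast}$ is then extended with the same norm. Lemma \ref{major} provides a countable $E$-majorizing set $Q$.

Let $\ox$ minimize $f+g$ on $M:=\ox+(C\cap rD_{X})$. Take $0<\delta<r$ with $(1+2\lambda)\delta\leq\e$, and let $\psi$ be given by Lemma \ref{kernel} for $\eta=\delta^{2}/\lambda$. On $M\times M$ the function
\[
\Phi(x,y):=f(x)+g(y)+\lambda\psi(x-y)
\]
satisfies $\Phi(x,y)\geq f(y)+g(y)-\delta^{2}\geq\Phi(\ox,\ox)-\delta^{2}$. Ekeland's principle gives $(x,y)\in M\times M$, within distance $\delta$ of $(\ox,\ox)$, which minimizes $\Phi+\delta\|\cdot-(x,y)\|$.

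Let $z^{\ast}$ correspond to $z:=x-y$ in Lemma \ref{kernel}. Choose $q,q'\in Q$ satisfying (\ref{maj}) for $z^{\ast}$ and for $-z^{\ast}$, respectively. Since $C$ is convex, $x+h$ and $y+h$ belong to $M$ for small $h\in C$. Minimality and (\ref{ker}) therefore yield, for such $h$,
\begin{align*}
f(x+h)-f(x)&\geq-\lambda q(h)-(1+2\lambda)\delta\|h\|,\\
g(y+h)-g(y)&\geq-\lambda q'(h)-(1+2\lambda)\delta\|h\|.
\end{align*}
It remains to put $p:=-\lambda q$, $p':=-\lambda q'$ and $v^{\ast}:=-\lambda z^{\ast}$.
\end{pf}

The functionals $p$ and $p'$ may be large in norm. The passage to the limit is possible because $v^{\ast}$ is not.

\begin{pr}\label{sum}
Suppose that $C$ is convex and has (FC). Let $f$ be $\lambda$-Lipschitz ($\lambda>0$) and $g$ Lipschitz around $\ox$. For every $x^{\ast}\in\partial^{C}(f+g)(\ox)$ there is $v^{\ast}\in\partial^{C}f(\ox)$ with $\|v^{\ast}\|\leq\lambda$ and $x^{\ast}-v^{\ast}\in\partial^{C}g(\ox)$.
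\end{pr}

\begin{pf}
For each pair $i=(\e,E)$, with $\e$ small, choose $u\in(\ox+C)\cap B(\ox,\e)$ and $u^{\ast}\in\hd_{\e}^{C}(f+g)(u)$ with $|u^{\ast}-x^{\ast}|_{E}\leq\e$. Proposition \ref{fuzzy} applies at $u$ to $f$ and $g-u^{\ast}+\e\|\cdot-u\|$. It gives $x,y\in(\ox+C)\cap B(\ox,2\e)$, $v_{i}^{\ast}\in\lambda D_{X^{\ast}}$ and functionals $p,p'$ such that
\begin{align*}
p&\in\hd_{\e}^{C}f(x),&|p-v_{i}^{\ast}|_{E}&\leq\e,\\
p'+u^{\ast}&\in\hd_{2\e}^{C}g(y),&|p'+u^{\ast}-(x^{\ast}-v_{i}^{\ast})|_{E}&\leq2\e.
\end{align*}
Direct the pairs by decreasing $\e$ and increasing $E$. By Definition \ref{dflim}, any weak$^{\ast}$ cluster point of the bounded net $(v_{i}^{\ast})$ has the required properties.
\end{pf}

This proves (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) follows from Remark \ref{basic}(a). To deal with constraints, we adapt the usual passage from distance functions to normals.

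\begin{lm}\label{dist}
Let $C$ be convex, $A$ closed, $\ox\in A$ and $A_{0}:=A\cap(\ox+C)$. Then $\partial^{C}d_{A_{0}}(\ox)\subset N^{C}(A,\ox)$.
\end{lm}

\begin{pf}
Let $\e\leq1$, $\|x-\ox\|<\e$ and $p\in\hd_{\e}^{C}d_{A_{0}}(x)$, with radius $r$. Then $|p|_{+}\leq2$, and it is enough to find $a'\in A_{0}\cap B(\ox,4\e)$ with $p\in\hN_{2\e}^{C}(A,a')$.

Take $0<\delta<\min\{r,\e\}$ and $a\in A_{0}$ with $\|x-a\|\leq d_{A_{0}}(x)+\delta^{2}$. For $u$ in the closed set $M:=A\cap(a+(C\cap rD_{X}))\subset A_{0}$ we have $d_{A_{0}}(x+u-a)\leq\|x-a\|$. Hence
\[
\e\|u-a\|-p(u-a)\geq-\delta^{2}.
\]
Ekeland's principle gives $a'\in M$ with $\|a'-a\|\leq\delta$ and $p(u-a')\leq(\e+\delta)\|u-a'\|$ for all $u\in M$. The points of $A\cap(a'+C)$ near $a'$ belong to $M$, and $\|a'-\ox\|\leq\delta+\delta^{2}+2\e<4\e$.
\end{pf}

\begin{pf}[Proof of (i)$\Rightarrow$(iv)]
The cone $C':=C\times Y$ is convex. It has (FC), because bounded separable subsets of the Asplund space $Y$ are weakly metrizable. Put $\overline{z}:=(\ox,\oy)$ and
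\[
G_{0}:=\Gr F\cap(\overline{z}+C'),\quad H_{0}:=(A\times Y)\cap(\overline{z}+C'),\quad M:=G_{0}\cap H_{0}.
\]
If $(x',y')\in G_{0}$ is near $\overline{z}$ and $a\in A\cap(\ox+C)$ is near $\ox$, the Lipschitz-like property gives $(a,y'')\in M$ with $\|y''-y'\|\leq\mu\|a-x'\|$. By the triangle inequality,
\begin{equation}\label{metric}
d_{M}\leq(1+\mu)(d_{G_{0}}+d_{H_{0}})\quad\text{near }\overline{z}.
\end{equation}

Choose $e\in K\setminus-K$ with $\|e\|=1$, and consider the convex $1$-Lipschitz functions
\[
s_{n}(x,y):=d_{-K}(y-\oy+n^{-2}e).
\]
Since $s_{n}\geq0$ and $s_{n}(\overline{z})\leq n^{-2}$, Ekeland's principle gives $z_{n}=(x_{n},y_{n})\in M$ with $\|z_{n}-\overline{z}\|\leq1/n$ which minimizes $s_{n}+n^{-1}\|\cdot-z_{n}\|$ on $M$. For large $n$ we have $s_{n}(z_{n})>0$. Otherwise $y_{n}-\oy+n^{-2}e\in-K$, so $y_{n}-\oy\in-K$. Minimality would then give $y_{n}-\oy\in K$, and thus $e\in-K$.

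Set $g:=2(1+\mu)(d_{G_{0}}+d_{H_{0}})$. By Clarke's penalization and (\ref{metric}), for large $n$ the point $z_{n}$ is an unconstrained local minimum for $n^{-1}\|\cdot-z_{n}\|+s_{n}+g$. Two applications of Proposition \ref{sum} give $b_{n}$ with $\|b_{n}\|\leq1/n$ and $(u_{n}^{\ast},y_{n}^{\ast})\in\partial^{C'}s_{n}(z_{n})$ such that
\[
-b_{n}-(u_{n}^{\ast},y_{n}^{\ast})\in\partial^{C'}g(z_{n}).
\]
By Remark \ref{basic}(b), $u_{n}^{\ast}\in C^{-}$ and $y_{n}^{\ast}$ is a convex subgradient of $d_{-K}$ at a point outside $-K$. Hence $y_{n}^{\ast}\in K^{+}$ and $\|y_{n}^{\ast}\|=1$. By Remark \ref{basic}(a), $-b_{n}-(0,y_{n}^{\ast})\in\partial^{C'}g(z_{n})$.

A subsequence of $(y_{n}^{\ast})$ converges weak$^{\ast}$ to some $y^{\ast}\in K^{+}$, and $y^{\ast}\neq0$ by (SNC). Remark \ref{basic}(d), Proposition \ref{sum} and Lemma \ref{dist} now give
\begin{equation}\label{last}
(0,-y^{\ast})\in\partial^{C'}g(\overline{z})\subset N^{C'}(\Gr F,\overline{z})+N^{C'}(A\times Y,\overline{z}).
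\end{equation}
The last cone is contained in $N^{C}(A,\ox)\times\{0\}$, and the conclusion follows.
\end{pf}

\subsection{Necessity of the geometric condition}

We show that (iii) and (iv) both fail if either part of (i) fails. We begin with convexity.

\begin{pr}\label{nonconvex}
If $C$ is not convex, then (iii) is false, and (iv) is false for $Y=\R^{2}$, $K=\R_{+}^{2}$ and $A=X$.
\end{pr}

\begin{pf}
Take $a,b\in C$ with $v:=a+b\notin C$. They are linearly independent, so there are $t^{\ast},s^{\ast}\in X^{\ast}$ with $t^{\ast}(v)=s^{\ast}(a)=1$ and $t^{\ast}(a)=s^{\ast}(v)=0$. Put $Px:=x-t^{\ast}(x)v-s^{\ast}(x)a$. For $h\in C$ with $t^{\ast}(h)>0$,
\[
t^{\ast}(h)\,d_{C}(v)\leq\|t^{\ast}(h)v-h\|\leq\|a\|\,|s^{\ast}(h)|+\|Ph\|.
\]
Since $d_{C}(v)>0$, there is $\Lambda>0$ with\begin{equation}\label{gap}
t^{\ast}(h)<\Lambda\big(|s^{\ast}(h)|+\|Ph\|\big)\quad\text{for all }h\in C\setminus\{0\}.
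\end{equation}

Let $w$ be a periodic continuously differentiable function with $\min w\leq0$. Put $\omega(s):=|s|\,w(\ln|s|)$ and $\omega(0):=0$. For $\alpha\geq0$, consider the Lipschitz function
\[
\varphi_{\alpha,w}(x):=\alpha\big(\Lambda\|Px\|-t^{\ast}(x)\big)+\Lambda\,\omega(s^{\ast}(x)).
\]
At every point, the lower Dini derivatives of $\omega$ in the directions $1$ and $-1$ have a nonpositive sum: it equals $0$ away from the origin and $2\min w$ at the origin. Moreover $Pa=Pb=0$, $s^{\ast}(b)=-1$ and $t^{\ast}(b)=1$. Hence $p(a)+p(b)\leq-\alpha+\e(\|a\|+\|b\|)$ for all $x$ and all $p\in\hd_{\e}^{C}\varphi_{\alpha,w}(x)$. Consequently,
\begin{equation}\label{neg}
x^{\ast}(v)\leq-\alpha\quad\text{for all }x^{\ast}\in\partial^{C}\varphi_{\alpha,w}(0).
\end{equation}

Take $f:=\varphi_{1,\sin^{2}}$ and $g:=\varphi_{0,\cos^{2}}$. By (\ref{gap}), the origin is a directional minimum for $f+g$. By (\ref{neg}), the conclusion of (iii) fails.

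Next take $w_{\pm}:=\cos^{2}\pm\sin$ and $F:=(\varphi_{1,w_{+}},\varphi_{1,w_{-}})$. Since $\max\{w_{+},w_{-}\}\geq1$, relation (\ref{gap}) shows that $F(h)$ has a positive coordinate for each $h\in C\setminus\{0\}$. So the origin is a directional Pareto minimum. For $y^{\ast}=(y_{1},y_{2})\in\R_{+}^{2}\setminus\{0\}$ we have $y^{\ast}\circ F=\varphi_{\alpha,w}$, where $\alpha=y_{1}+y_{2}>0$ and $w=y_{1}w_{+}+y_{2}w_{-}$. This $w$ takes opposite values at $\pm\pi/2$, so $\min w\leq0$. By (\ref{neg}) and Remark \ref{basic}(b), (c), every element of $D_{C}^{\ast}F(0)(y^{\ast})+N^{C}(X,0)$ is negative at $v$.
\end{pf}

For the second obstruction, let $X_{0}$ be a closed separable subspace and $c\in C\cap X_{0}$. For $q\in X_{0}^{\ast}$ and $\e>0$, put
\begin{align*}
B_{c}&:=\{x^{\ast}\in D_{X_{0}^{\ast}}\mid x^{\ast}(c)=0\},\\
W(q,\e)&:=\{x^{\ast}\in X_{0}^{\ast}\mid x^{\ast}-q\leq\e\text{ on }C\cap D_{X_{0}}\}.
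\end{align*}
Given $\kappa\in(0,\infty]$, call a subset of $B_{c}$ \emph{$(\e,\kappa)$-small} if it is covered by countably many sets $W(q,\e)$ with $q(c)\leq\e$ and $\|q\|\leq\kappa$. Finite values of $\kappa$ are needed only in the next section.

\begin{lm}\label{rough}
If $B_{c}$ is not $(\e,\kappa)$-small, then there is a sublinear $1$-Lipschitz function $\sigma$ on $X$, constant on the lines $x+\R c$, such that
\[
p(c)<-\e\quad\text{whenever }x\in X,\ p\in\hd_{\e/2}^{C}(-\sigma)(x)\text{ and }\|p\|\leq\kappa.
\]
\end{lm}

\begin{pf}
All topological terms refer to the weak$^{\ast}$ topologies. Remove from the compact metrizable space $B_{c}$ all its small open subsets. Their union is small by the Lindel\"of property. So a nonempty compact set $T_{0}$ remains, and no nonempty relatively open subset of $T_{0}$ is small.

Let $\pi:X^{\ast}\rightarrow X_{0}^{\ast}$ be the restriction map. By the Hahn--Banach theorem and Zorn's lemma, there is a minimal compact $T\subset D_{X^{\ast}}$ with $\pi(T)=T_{0}$. If $V\neq\emptyset$ is relatively open in $T$, then $\pi(V)$ contains $T_{0}\setminus\pi(T\setminus V)$, which is relatively open and, by minimality, nonempty. Hence $\pi(V)$ is not small.

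Define $\sigma(x):=\max_{x^{\ast}\in T}x^{\ast}(x)$. It is sublinear, $1$-Lipschitz and constant along $c$. Let $p$ be as in the statement, with radius $r$, and put
\[
V:=\{x^{\ast}\in T\mid x^{\ast}(x)>\sigma(x)-r\e/2\}.
\]
For $x^{\ast}\in V$ and $h\in C\cap D_{X}$,
\[
x^{\ast}(rh)\leq\sigma(x+rh)-\sigma(x)+r\e/2\leq-p(rh)+r\e.
\]
Thus $\pi(V)\subset W(-\pi p,\e)$. Since $\pi(V)$ is not small, $-p(c)>\e$.
\end{pf}

\begin{pr}\label{nonFC}
If $C$ fails (FC), then (iii) is false, and (iv) is false for $Y=\R$.
\end{pr}

\begin{pf}
After a dilation, there are a closed separable subspace $X_{0}$ and a point $c\in\Omega:=C\cap D_{X_{0}}$ without a countable base of weak neighborhoods in $\Omega$.

Suppose that $B_{c}$ is $(1/n,\infty)$-small for every $n$, and collect the functionals from the corresponding covers in a countable set $Q$. For each $x^{\ast}\in B_{c}$ and each $n$ there is then $q\in Q$ with
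\[
x^{\ast}(u-c)=x^{\ast}(u)\leq q(u-c)+2/n\quad\text{for all }u\in\Omega.
\]
The set $B_{c}$ is symmetric and spans a subspace of codimension at most one in $X_{0}^{\ast}$. So $Q$ and one more functional generate the weak neighborhoods of $c$ in $\Omega$, a contradiction.

Therefore Lemma \ref{rough} applies with $\kappa=\infty$ and some $\e>0$. Every element of $\partial^{C}(-\sigma)(0)$ is negative at $c$ (if $c=0$, this means that the set is empty). Put $A:=\{x\mid\sigma(x)\leq0\}$. By Remark \ref{basic}(b), the elements of $\partial^{C}\sigma(0)$ and of $N^{C}(A,0)$ are nonpositive at $c$. Hence
\[
0\notin\partial^{C}(-\sigma)(0)+\partial^{C}\sigma(0)\quad\text{and}\quad0\notin\partial^{C}(-\sigma)(0)+N^{C}(A,0).
\]
But the origin minimizes $-\sigma+\sigma$ on $X$ and $-\sigma$ on $A$. In view of Remark \ref{basic}(a), (c), both (iii) and (iv) fail.
\end{pf}

The proof of Theorem \ref{main} is complete.

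\begin{rmk}
The estimates in this subsection hold at every point $x\in X$. The counterexamples therefore persist if the restriction $x\in\ox+C$ is removed from Definition \ref{dflim}. They also apply to every smaller construction, such as those using exact Fr\'echet normals, sequences or norm bounded nets.
\end{rmk}

\section{The sequential construction}

The normal cone used in \cite{CDF} is defined by sequences, so we also examine this choice. In this section $X$ is separable. Let $\partial_{s}^{C}f(\ox)$ be the set of weak$^{\ast}$ limits of sequences $p_{n}\in\hd_{\e_{n}}^{C}f(x_{n})$, where $\e_{n}\rightarrow0$ and $x_{n}\rightarrow\ox$ in $\ox+C$. Define $N_{s}^{C}(A,\ox)$ and the sequential coderivative in the same way. These sets are contained in those of Definition \ref{dflim}, and Remark \ref{basic}(a)--(c) remains valid for them.

\begin{df}
The cone $C$ has property (B) if there is a norm bounded countable set $Q\subset X^{\ast}$ which is $E$-majorizing for every finite $E\subset C$.
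\end{df}

Property (B) implies (FC). Indeed, (\ref{maj}) with $E=\{c\}$ gives $x^{\ast}(u-c)\leq q(u-c)+2\delta$ for $u\in C\cap D_{X}$.

\begin{thm}\label{seq}
Let $X$ be separable. Each of the assertions (ii), (iii), (iv) of Theorem \ref{main}, read with the sequential objects and with $Y^{\ast}$ separable in (iv), holds if and only if $C$ is convex and has property (B). In this case $\partial_{s}^{C}f(\ox)=\partial^{C}f(\ox)$ for every $f$ Lipschitz around $\ox$.
\end{thm}

\begin{pf}
Suppose that $C$ is convex and has (B). Let $f$ be $\lambda$-Lipschitz around $\ox$ and $x^{\ast}\in\partial^{C}f(\ox)$. Take increasing finite sets $E_{n}$ with dense union in $C$. Choose $u_{n}\rightarrow\ox$ in $\ox+C$ and $u_{n}^{\ast}\in\hd_{1/n}^{C}f(u_{n})$ with $|u_{n}^{\ast}-x^{\ast}|_{E_{n}}\leq1/n$.

Run the proof of Proposition \ref{fuzzy} at $u_{n}$ for $f$ and $-u_{n}^{\ast}+n^{-1}\|\cdot-u_{n}\|$, with $\e=1/n$, $E=E_{n}$ and the set $Q$ from (B). No separable reduction is needed. We get $x_{n}\rightarrow\ox$ in $\ox+C$ and $p_{n},p_{n}'\in-\lambda Q$ with
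\[
p_{n}\in\hd_{1/n}^{C}f(x_{n}),\quad|p_{n}'+u_{n}^{\ast}|_{+}\leq2/n,\quad|p_{n}+p_{n}'|_{E_{n}}\leq2/n.
\]
A subsequence of the bounded sequence $(p_{n})$ converges weak$^{\ast}$ to some $p\in\partial_{s}^{C}f(\ox)$. The estimates give $x^{\ast}\leq p$ on $\bigcup_{n}E_{n}$, hence on $C$. Thus $x^{\ast}\in p+C^{-}\subset\partial_{s}^{C}f(\ox)$.

This proves the last statement, so (ii) and (iii) follow from Theorem \ref{main}. If $Y^{\ast}$ is separable, then $C\times Y$ has (B): take the product of $Q$ with a countable dense subset of $D_{Y^{\ast}}$. The proof of Lemma \ref{dist} does not change the functional $p$, so that lemma holds for the sequential objects. Hence (\ref{last}) holds for them too, and (iv) follows.

Conversely, Proposition \ref{nonconvex} shows that convexity is necessary. Let $C$ be convex without (B). Take $X_{0}:=X$, a dense sequence $(\ell_{i})_{i\geq1}$ in $L$ and $c:=\sum_{i}2^{-i}\ell_{i}\in C$. We claim that for every finite $\kappa$ there is $\e>0$ such that $B_{c}$ is not $(\e,\kappa)$-small.

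Otherwise, collect the functionals from the covers for $\e=1/n$, $n\geq1$, in a bounded countable set $Q_{0}$. If $x^{\ast}\in B_{c}\cap W(q,\e)$ and $q(c)\leq\e$, the numbers $(q-x^{\ast})(\ell_{i})+\e$ are nonnegative and their sum with weights $2^{-i}$ is at most $2\e$. Thus $|(q-x^{\ast})(\ell_{i})|\leq2^{i+1}\e$. By boundedness and density, $Q_{0}$ provides (\ref{maj}) for all $x^{\ast}\in B_{c}$, all $E$ and all $\delta$. Choose $c^{\ast}\in D_{X^{\ast}}$ with $c^{\ast}(c)=\|c\|$. Since $D_{X^{\ast}}\subset2B_{c}+[-1,1]c^{\ast}$, the set $2Q_{0}+(\mathbb{Q}\cap[-1,1])c^{\ast}$ shows that (B) holds. This contradiction proves the claim.

Apply Lemma \ref{rough} with $\kappa=4^{j}$ to obtain $\e_{j}$ and $\sigma_{j}$, and put $\sigma:=\sum_{j\geq1}2^{-j}\sigma_{j}$. Let $p\in\partial_{s}^{C}(-\sigma)(0)$ be the weak$^{\ast}$ limit of $p_{n}\in\hd_{\delta_{n}}^{C}(-\sigma)(x_{n})$, with $\delta_{n}\rightarrow0$. Fix $j$ with $2^{j}\geq1+\sup_{n}\|p_{n}\|$. Let $s_{n}^{\ast}$ be a convex subgradient of $\sigma-2^{-j}\sigma_{j}$ at $x_{n}$, so that $\|s_{n}^{\ast}\|\leq1$ and $s_{n}^{\ast}(c)=0$. Then
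\[
2^{j}(p_{n}+s_{n}^{\ast})\in\hd_{2^{j}\delta_{n}}^{C}(-\sigma_{j})(x_{n})\quad\text{and}\quad\|2^{j}(p_{n}+s_{n}^{\ast})\|\leq4^{j}.
\]
For large $n$, Lemma \ref{rough} gives $p_{n}(c)<-2^{-j}\e_{j}$. So every element of $\partial_{s}^{C}(-\sigma)(0)$ is negative at $c$. As in Proposition \ref{nonFC}, (iii) and (iv) fail, and hence so does (ii).
\end{pf}

To check (B), it is enough to write each $x^{\ast}\in D_{X^{\ast}}$ as the weak$^{\ast}$ limit of functionals $q_{n}$ with $q_{n}\geq x^{\ast}$ on $C$, all taken from one bounded norm separable set.

\begin{examp}
The following three cones have (B).

For the positive cone of $\ell^{1}$, take $q_{n}=(x_{1}^{\ast},\ldots,x_{n}^{\ast},1,1,\ldots)$.

For the nondecreasing functions in $\mathcal{C}[0,1]$, the functional $x^{\ast}$ is a signed measure. Obtain $q_{n}$ by moving its positive part to the right and its negative part to the left, to the nearest points $k/n$.

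For the positive operators in the space of self-adjoint trace class operators on a separable Hilbert space, $x^{\ast}$ is a self-adjoint contraction $a$. Take $q_{n}=I-(I-a)^{1/2}P_{n}(I-a)^{1/2}$, where the $P_{n}$ are finite rank orthogonal projections increasing to $I$.
\end{examp}

For $C=X$, both (B) and (FC) mean that $X^{\ast}$ is separable. In general they differ.

\begin{examp}
Let $X$ be the $\ell^{2}$-sum of the spaces $X_{k}:=\ell^{1}\times\ell^{1}$, $k\geq1$. Let $C$ consist of the elements whose $k$-th component lies, for every $k$, in
\[
C_{k}:=\{(x,y)\in X_{k}\mid|x_{n}|\leq ky_{n}\text{ for all }n\}.
\]
The weak and norm topologies coincide on $C_{k}$, by Example \ref{exgood} and because the tails of $y$ control those of $x$. On bounded subsets of $X$, the weak topology is the product of the weak topologies of the factors. Hence $C$ has (FC).

Let $Q$ be countable and $E$-majorizing for some $E$, and fix $k$. The sign sequences $\xi$ define uncountably many norm one functionals, acting on the $k$-th component by $(x,y)\mapsto\sum_{n}\xi_{n}x_{n}$. Two of them, differing at some index $n$, satisfy (\ref{maj}) with $\delta=1/4$ and the same $q\in Q$. Testing at $h_{\pm}:=(\pm e_{n},e_{n}/k)\in C_{k}$ gives $q(h_{\pm})\geq1/2$. Since $\|h_{+}+h_{-}\|=2/k$, we get $\|q\|\geq k/2$. So $Q$ is unbounded and (B) fails.
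\end{examp}

\section{Conclusions}

The normal cone of Definition \ref{dflim} answers the question raised at the end of \cite{CDF}, and Theorems \ref{main} and \ref{seq} identify the sets of directions for which it works. In directional problems, the Asplund property of the space is replaced by convexity of the cone of directions and first countability of the weak topology on its bounded separable subsets. The fuzzy, sequential and topological forms of the calculus are equivalent for a whole separable space, but they separate along cones. Two questions are not settled here: which cones admit the fuzzy sum rule in norm, and whether first countability can be replaced by metrizability in Theorem \ref{main}.

\end{document}
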